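# No Fixed Architecture Removes the Exponential Pathology of Lorentz Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent needs exponentially many steps to move the output of the standard Lorentz linear layer to distance $R$ from the origin. Several recent layers were designed to remove this pathology, and we ask whether any layer can. If the target has a random direction and the fit must be stable, no fixed architecture built from arithmetic, square roots, maxima, exponentials and logarithms does so. Optimizers with bounded updates need $\Omega(e^R)$ steps. Gradient descent with sufficient decrease needs $\Omega(e^{2R}/R^2)$ steps at every constant learning rate, and this bound is attained. We then construct a layer with $O(R)$ operations on which plain gradient descent halves the loss every $O(R^4)$ steps. Its size is optimal, up to a constant factor, among architectures with a bounded number of exponentials and logarithms.

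## 1. Introduction

Hyperbolic space holds deep hierarchies with low distortion by placing their leaves far from the origin (Sarkar, 2012). A network must therefore be able to learn distant outputs. Van der Klis et al. (2026) proved that the Lorentz layer of Chen et al. (2022) needs exponentially many bounded updates to do so. They proposed the FGG layer, whose output radius can grow linearly with the number of updates. The polar layer of Bdeir & Landwehr (2026) has the same aim. Other candidates are the Poincaré layer (Shimizu et al., 2021) and tangent space parametrizations (Lezcano-Casado, 2019; Mishne et al., 2023).

However, a point at radius $R$ also has a direction, which must be learned to precision $e^{-R}$. This raises a question about all such designs at once: *is there any layer with which a distant point can be learned both quickly and stably?*

The lower bounds that we know do not answer this. That of van der Klis et al. concerns one layer. Oracle lower bounds for convex optimization in hyperbolic space are polynomial in $R$ (Criscitiello, 2026). Counting arguments give exponential requirements on precision (Sala et al., 2018) and on Lipschitz constants (Rawal & Vishwanath, 2026). In output dimension $D$ with $P$ parameters, such a count gives only about $e^{(D-1)R/P}$ steps, which leaves open that overparametrization makes the exponent arbitrarily small.

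We show that the exponent does not depend on the architecture. Our contributions are:

1. **A universal pathology.** Every fixed architecture needs $\Omega(e^R)$ bounded updates, and $\Omega(e^{2R}/R^2)$ steps of gradient descent, to fit a random target stably. The second bound is sharp.
2. **An explicit bound for current layers.** For the Chen, FGG, polar and tangent space layers, we prove an inequality with constant one, valid after a backbone of any size. Their stable outputs can grow quickly only near the coordinate axes.
3. **A layer of optimal size.** A phase-coded layer of size $O(R)$ fits every target within radius $R$ in polynomially many steps.

## 2. Preliminaries

Fix $D\ge2$ and let $R\ge1$. We use the Lorentz model $\mathbb L^D$ with curvature $-1$, origin $\mathbf o$ and distance $d$. Its points are $y=(y_0,\bar y)$ with $\bar y\in\mathbb R^D$ and $y_0=\sqrt{1+\|\bar y\|^2}$. On the sphere $\mathbb S_R=\{y:d(\mathbf o,y)=R\}$ we have

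$$\|\bar y\|=\sinh R,\qquad \|\bar y-\bar y'\|=2\sinh\big(d(y,y')/2\big).\tag{1}$$

**Definition 2.1 (Architecture).** A *program of size $(S,q)$* is a list of $S$ nodes. Each node is a parameter, a real constant, or one of
$$a\pm b,\quad ab,\quad 1/a,\quad \sqrt a,\quad \max(a,b),\quad e^a,\quad \ln a$$
for earlier nodes $a,b$. At most $q$ nodes are exponentials or logarithms. The program is defined where the arguments of reciprocals are nonzero and those of roots and logarithms are positive. An *architecture* is a map $\theta\mapsto\Phi(\theta)\in\mathbb L^D$ whose spatial coordinates are $D$ nodes of a program with parameters $\theta\in\mathbb R^P$.

The input of the network counts among the constants. The definition covers all layers named above, and networks built from them with ReLU, tanh, softmax and normalization. We write
$$N=2^{C(S+q^2)},$$
where the absolute constant $C$ may increase from one occurrence to the next.

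The task is to bring the output to a target $y$, with loss $L(\theta)=\frac12d(\Phi(\theta),y)^2$. The norm and adjoint of the Jacobian $\Phi'$ refer to the Euclidean metric on parameters and the hyperbolic metric on outputs.

**Definition 2.2 (Fits).** A parameter $\theta$ *fits* $y$ if $d(\Phi(\theta),y)\le1$. It is

- an *$\eta$-stable fit* if it fits $y$, $\Phi'(\theta)$ exists, and $\eta\|\Phi'(\theta)\|^2\le2$;
- an *$\varepsilon$-robust fit* if at least half of the cube $\theta+[-\varepsilon,\varepsilon]^P$, by volume, fits $y$.

We put $\Lambda=\sqrt{2/\eta}$ for stable fits and $\Lambda=1/\varepsilon$ for robust fits.

At zero loss $\nabla^2L=\Phi'^\top\Phi'$, so the first condition is the usual linear stability condition at learning rate $\eta$ (Wu et al., 2018). Some such condition is needed, since in Poincaré ball coordinates every point is one unit update away from the origin.

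Gradient descent $\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)$ has *sufficient decrease* if
$$L(\theta_{t+1})\le L(\theta_t)-\tfrac\eta4\|\nabla L(\theta_t)\|^2.\tag{2}$$
It *converges with halving time $T$* if (2) holds for all $t$, $L(\theta_{kT})\le2^{-k}L(\theta_0)$ for all $k$, and $\Phi$ is $C^2$ near every iterate and near their limit. The first two conditions imply that the limit exists (Appendix A.3).

## 3. Pathology in Every Fixed Architecture

For the layer $\bar y=Wx$, the reachable spatial coordinates grow linearly with the distance travelled by the weights. We first show that, up to a bounded number of exceptional locations, the stable and robust fits of every architecture behave in this way.

**Theorem 3.1.** *Let $\Phi$ have size $(S,q)$. Let $Y\subset\mathbb S_R$ be the set of targets with an $\eta$-stable fit within distance $\rho$ of a given $\theta_0$. For each $1\le j\le D$, the set $\{y_j:y\in Y\}$ is covered by at most $N$ intervals of total length at most $N(1+\rho\Lambda)$. The same holds for $\varepsilon$-robust fits.*

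*Proof.* See Appendix A.2.

By (1), $Y$ lies in at most $N^D$ hyperbolic balls of radius $2\ln(1+\rho\Lambda)+O(\ln N)$. An architecture can therefore reach a few built-in locations on the sphere quickly, but its reach around them grows only logarithmically. Next, we turn this into step counts.

**Theorem 3.2.** *Let $\Phi$ have size $(S,q)$, let $y$ be uniform on $\mathbb S_R$, and let $T\ge1$. The architecture, the learning rate and $\theta_0$ may depend on $R$ but not on $y$. Assume $d(\mathbf o,\Phi(\theta_0))\le R$.*

1. *Any optimizer with updates of norm at most $\delta$ reaches a stable (respectively, robust) fit within $T$ steps with probability at most $N(1+T\delta\Lambda)e^{-R}$.*
2. *For every $\eta$, the probability that gradient descent reaches an $\eta$-stable fit within $T$ steps, all satisfying (2), is at most $NR\sqrt T\,e^{-R}$.*
3. *For almost every $(\eta,\theta_0)$, the probability that gradient descent converges with halving time $T$ is at most $NR\sqrt T\,e^{-R}$.*

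*Proof.* See Appendix A.3.

For fixed size, success with constant probability thus needs $T\delta\Lambda=\Omega(e^R)$ in part 1, and $T=\Omega(e^{2R}/R^2)$ in parts 2 and 3. Part 3 does not assume stability, which there follows from convergence.

The bound carries over to learning a hierarchy with prescribed leaf positions.

**Corollary 3.3.** *Fix a network as in Definition 2.1, an integer $m\ge2$, and $s,\delta,\varepsilon>0$. Place the leaves of the complete $m$-ary tree of depth $h$ on a sphere $\mathbb S_R$, at distances at least $s$ times their tree distances. Choose an initialization, label finitely many inputs by leaves, and then apply a uniformly random tree automorphism to the labels. If $T$ updates of norm at most $\delta$ give an $\varepsilon$-robust fit for half of the inputs in expectation, then $T=\Omega(e^{sh})$.*

*Proof.* See Appendix A.4.

The rate in parts 2 and 3 cannot be improved.

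**Proposition 3.4.** *Let $R$ be large. For each layer below, there is a nonempty open set of $(\eta,\theta_0)$ from which gradient descent converges for every $y\in\mathbb S_R$:*

- *for $\bar\Phi(\theta)=\theta e^{\varrho}/\varrho$, where $\varrho=\sqrt{1+\|\theta\|^2}$, with halving time $O(e^{2R}/R^2)$;*
- *for $\bar\Phi(\theta)=\theta$, which is the Chen layer on input $\mathbf o$, with halving time $O(Re^{2R})$.*

*Proof.* See Appendix A.5.

So on this task no fixed architecture improves on the Chen layer by more than a factor $O(R^3)$.

The constant $N$ is large, but for current layers it can be avoided. Say that $\Phi$ has a *homogeneous head* if $\bar\Phi(\theta)$ is a positive multiple of a vector $a(\theta)$ with the following property. There are disjoint parameter blocks $\theta^{(1)},\dots,\theta^{(D)}$ such that multiplying $\theta^{(i)}$ by $\lambda>0$ multiplies $a_i$ by $\lambda$ and leaves the other coordinates of $a$ unchanged. Write $\theta_{\rm head}$ for these blocks together.

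This holds when the last layer is a Chen, polar, tangent space or FGG layer, with identity or ReLU activation. For FGG the block is $(w^{(i)},b_i)$, because the normal vector
$$\big(\|w\|\sinh(-b/\|w\|),\ w\cosh(b/\|w\|)\big)$$
is homogeneous of degree one in $(w,b)$.

**Proposition 3.5.** *Let $\mathcal A$ be the union of the $D$ coordinate axes through $\mathbf o$. If $\Phi$ has a homogeneous head and is differentiable at $\theta$, then*
$$\sinh d\big(\Phi(\theta),\mathcal A\big)\le\|\theta_{\rm head}\|\,\|\Phi'(\theta)\|.$$

*Proof.* See Appendix A.6.

## 4. Methodology

Theorem 3.2 leaves room for architectures whose size grows with $R$. To fit a sphere of circumference about $e^R$ into a small parameter ball at bounded sensitivity, we must fold it exponentially many times. Repeated squaring on the unit circle does this in $O(R)$ operations.

The construction draws on two known ideas. Phases whose frequency increases with the radius appear in Blanuša's (1955) isometric embedding of the hyperbolic plane. Recovering an angle from its dyadic multiples is the decoding step of phase estimation (Kitaev, 1995). The tiling model of Yu & De Sa (2019) is a discrete multiscale representation, aimed at floating point error.

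### 4.1. Deriving the Phase-Coded Layer

Let $r_0=\lceil8R\rceil+10$ and $K=2r_0$. We use half-space coordinates $p=(r,u)\in\mathbb R\times\mathbb R^{D-1}$, with metric $(\ln2)^2dr^2+4^r\|du\|^2$ and origin $(r_0,0)$. With $s=2^{r_0-r}$ and $v=2^{r_0}u$, the Lorentz coordinates are
$$\bar y=\Big(\frac vs,\ \frac{\|v\|^2+s^2-1}{2s}\Big).\tag{3}$$
On the closed ball $\mathcal B$ of radius $5R$ about $\mathbf o$, we have $10\le r\le K-10$ and $\|u\|\le2^{-10}$.

**Step 1: The code.** Fix a $C^4$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is a polynomial in between. Put $\omega_j=(1+iu_j)/(1-iu_j)=e^{2i\arctan u_j}$, and define
$$E(p)=\Big(r,\ \big(\chi(r-k)\,\omega_j^{2^k}\big)_{0\le k\le K,\ 1\le j<D}\Big).$$
Identifying $\mathbb C$ with $\mathbb R^2$, we regard this as a point of the parameter space, whose general element is $\theta=(r,(z_{k,j}))$. Finer phases switch on as $r$ increases.

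**Step 2: A first decoder.** Let $\operatorname{unit}(w)=w/\sqrt{\max(|w|^2,1/4)}$, and let $z^*$ denote the complex conjugate. For each $j$, which we omit from the notation, start from $\zeta_{K+1}=0$ and compute
$$\zeta_k=\chi(r-k-2)\operatorname{unit}\big(z_k+\zeta_{k+1}z_k^*\big),\qquad u=\frac{\operatorname{Im}\zeta_0}{1+\operatorname{Re}\zeta_0}.\tag{4}$$
Below the finest active levels, each step takes the square root of $\zeta_{k+1}$ that is closest to $z_k$. Set $\Psi_0(\theta)=(r,u)$.

**Step 3: Two corrections.** Gradient steps must stay near the code. We arrange this with two Gauss–Newton steps inside the forward pass:
$$G(p,\theta)=p+E'(p)^+\big(\theta-E(p)\big),\qquad \Psi_{l+1}(\theta)=G(\Psi_l(\theta),\theta),$$
where $^+$ is the pseudoinverse. The layer $\Phi_R$ is $\Psi_2$ followed by (3).

For fixed $D$, repeated squaring evaluates $E$ and $E'$ in $O(K)$ operations, and the only exponential is in (3). So $\Phi_R$ has size $(O(R),1)$.

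### 4.2. Removing the Pathology

**Theorem 4.1.** *There is $c>0$, depending only on $D$, with the following property. Let $\|\theta_0-E(\mathbf o)\|\le c/R$ and $0<\eta\le c/R^4$. For every $y$ with $d(\mathbf o,y)\le R$, gradient descent on $\Phi_R$ converges with halving time $O(1/\eta)$. Every iterate whose output is within $1/2$ of $y$ is an $\eta$-stable and $(c/\sqrt R)$-robust fit.*

*Proof.* See Appendix A.7.

Conversely, by Theorem 3.2, a halving time polynomial in $R$ requires $S+q^2=\Omega(R)$. For every fixed bound $q\ge1$, **the smallest size that permits training in polynomially many steps is therefore $\Theta(R)$**. When $q$ is unrestricted, our bounds are $\Omega(\sqrt R)$ and $O(R)$.

## 5. Comparison with Published Experiments

We ran no new experiments. In Figure 2 of van der Klis et al. (2026), the Chen layer takes 84, 618 and 4603 steps at radii 3, 4 and 5. The ratios 7.36 and 7.45 are close to $e^2\approx7.39$, in line with the exponent $2R$.

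In the same figure, FGG reaches radius 19 in 2111 steps. Bdeir & Landwehr (2026) repeat the test and report similar speed for their layer. This is consistent with our results, because the test records the first visit to a target and does not examine stability. Consider their setting of learning rate $10^{-3}$, clipping threshold 1 and at most $10^4$ steps, and suppose that the head has initial norm at most 10. By Proposition 3.5, every stable output then lies within $\operatorname{arcsinh}(20\sqrt{2000})<7.5$ of a coordinate axis. A fast fit at radius 18 is either that close to an axis or is not $\eta$-stable.

## 6. Conclusion

Redesigning a layer can make the radius of its output grow quickly. For a fixed architecture, it cannot remove the exponential cost of fitting a random distant point stably. Size linear in the radius does remove that cost.

Our results concern prescribed targets, such as class prototypes. They do not cover losses that depend only on distances between outputs, and the $e^{2R}$ bound assumes a constant learning rate. The phase-coded layer parametrizes one point, as in an embedding table. Its behaviour after a shared backbone, and the best exponent in place of $R^4$, remain open.

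## References

- Ahn, Zhang & Sra (2022). Understanding the unstable convergence of gradient descent. ICML.
- Baur & Strassen (1983). The complexity of partial derivatives. *Theoret. Comput. Sci.*
- Bdeir & Landwehr (2026). Rethinking the fully hyperbolic vision transformer in polar coordinates. arXiv:2609.32899.
- Blanuša (1955). Über die Einbettung hyperbolischer Räume in euklidische Räume. *Monatsh. Math.*
- Bolte, Le & Pauwels (2025). Convergence of optimizers implies eigenvalues filtering at equilibrium. arXiv:2510.09034.
- Chen et al. (2022). Fully hyperbolic neural networks. ACL.
- Criscitiello (2026). Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815.
- D'Acunto & Kurdyka (2006). Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bull. London Math. Soc.*
- Khovanskii (1991). *Fewnomials.* AMS.
- Kitaev (1995). Quantum measurements and the Abelian stabilizer problem. quant-ph/9511026.
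- Lezcano-Casado (2019). Trivializations for gradient-based optimization on manifolds. NeurIPS.
- Mishne, Wan, Wang & Yang (2023). The numerical stability of hyperbolic representation learning. ICML.
- Rawal & Vishwanath (2026). Minimax rates for hyperbolic hierarchical learning. arXiv:2601.20047.
- Sala, De Sa, Gu & Ré (2018). Representation tradeoffs for hyperbolic embeddings. ICML.
- Sarkar (2012). Low distortion Delaunay embedding of trees in hyperbolic plane. Graph Drawing.
- Shimizu, Mukuta & Harada (2021). Hyperbolic neural networks++. ICLR.
- van der Klis, Chávez Torres, van Spengler, Ding, Hofmann & Mettes (2026). Fast and geometrically grounded Lorentz neural networks. arXiv:2601.21529.
- Wu, Ma & E (2018). How SGD selects the global minima in over-parameterized learning. NeurIPS.
- Yomdin (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*
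- Yu & De Sa (2019). Numerically accurate hyperbolic embeddings using tiling-based models. NeurIPS.

## A. Proofs

### A.1. Two Lemmas on Programs

Call a program *smooth* if it has no maximum nodes. Backpropagation computes the gradient of a node of such a program with $O(S)$ further arithmetic nodes, and no further exponentials or logarithms (Baur & Strassen, 1983).

A solution of a square system is *nondegenerate* if the Jacobian there is invertible. We use the following theorem of Khovanskii (1991, Chapter 1). Consider $k$ polynomial equations, of degrees $m_1,\dots,m_k$, in $k$ real unknowns and in the exponentials of $q$ linear forms in those unknowns. They have at most $2^{q(q-1)/2}(1+\sum m_i)^q\prod m_i$ nondegenerate real solutions.

**Lemma A.1.** *A square system computed by a smooth program of size $(O(S),q)$ has at most $N$ nondegenerate zeros.*

*Proof.* Introduce an unknown $z$ for each node that is not a parameter. Add its defining equation, which is one of $z=\text{const}$, $z=a\pm b$, $z=ab$, $za=1$, $z^2=a$, $z=e^a$ and $e^z=a$. The Jacobian of these equations in the new unknowns is triangular with nonzero diagonal. Hence nondegenerate zeros lift to nondegenerate solutions of a system of $O(S)$ equations of degree at most two. Khovanskii's bound is then $2^{q^2/2}\,O(S)^q\,2^{O(S)}\le N$. ∎

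The next lemma is a version for programs of Yomdin's (1983) bound on near-critical values of polynomials. Like D'Acunto & Kurdyka (2006), we bound the length of a curve of constrained critical points by counting its intersections with hyperplanes.

**Lemma A.2.** *Let a smooth program of size $(O(S),q)$ compute $f:\Omega\to\mathbb R$, and let*
$$U=\{\theta\in\Omega:\|\theta-\theta_0\|<\rho,\ \|\nabla f(\theta)\|<\lambda\}.$$
*Then $f(U)$ is a union of at most $N$ intervals of total length at most $N\rho\lambda$.*

*Proof.* Define
$$B=\frac1{\rho^2-\|\theta-\theta_0\|^2}+\frac1{\lambda^2-\|\nabla f\|^2}+\sum_a a^{-2},$$
where $a$ ranges over the arguments of the reciprocals, roots and logarithms in the program.

The sublevel sets of $B$ in $U$ are compact. Indeed, along a convergent sequence with bounded $B$, every such argument stays away from zero. By induction over the nodes, the limit lies in $\Omega$. The first two terms then force it into $U$. Consequently, for every $c\in\mathbb R^P$, the function $B-c\cdot\theta$ attains its minimum on every nonempty relatively closed subset of $U$.

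By Sard's theorem, choose $c$ to be a regular value both of $\nabla B$ on $U$ and of $H(\theta,\mu)=\nabla B-\mu\nabla f$ on $U\times\mathbb R$. Both maps have smooth programs of size $(O(S),q)$. Each component of $U$ contains a minimizer, which is a nondegenerate zero of $\nabla B-c$. So $U$ has at most $N$ components, and $f(U)$ consists of at most $N$ intervals.

The set $\Gamma=H^{-1}(c)$ is a smooth one-dimensional manifold. Almost every $t\in f(U)$ is a regular value of $f$. For such $t$, a minimizer on $U\cap\{f=t\}$ and its Lagrange multiplier give a point of $\Gamma$ with $f=t$. By the area formula,
$$|f(U)|\le\int_\Gamma|df|\le\lambda\sum_{i=1}^P\int_\Gamma|d\theta_i|=\lambda\sum_{i=1}^P\int\#\big(\Gamma\cap\{\theta_i=s\}\big)\,ds.$$
Almost every $s$ is a regular value of $\theta_i|_\Gamma$. The points counted are then nondegenerate zeros of $(H-c,\theta_i-s)$, so there are at most $N$ of them. There are none outside an interval of length $2\rho$. Thus $|f(U)|\le2PN\rho\lambda$, and $2P$ is absorbed into $N$. ∎

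### A.2. Proof of Theorem 3.1

Replacing each maximum by one of its arguments gives at most $2^S$ smooth programs $\Phi_\beta$, which we call branches. A branch is *active* at $\theta$ if its choices attain all the maxima there. Active branches are defined near $\theta$, and at each nearby point $\Phi$ agrees with one of them.

If $\Phi'(\theta)$ exists, it equals $\Phi_\beta'(\theta)$ for some active branch. To see this, take any direction $v$. Some active branch agrees with $\Phi$ along a sequence $\theta+t_kv$ with $t_k\downarrow0$. So the finitely many subspaces $\ker(\Phi'(\theta)-\Phi'_\beta(\theta))$ cover $\mathbb R^P$, and one of them is the whole space.

Let $F(z)=\cosh R\cdot z_j/z_0$, so that $F(y)=y_j$ on $\mathbb S_R$. Since $F$ is homogeneous of degree zero, its Minkowski gradient is tangent to $\mathbb L^D$. The squared norm of that gradient is $\cosh^2R\,(z_0^{-2}-z_j^2z_0^{-4})$. Hence $\|\nabla F(z)\|<3$ whenever $d(\mathbf o,z)\ge R-1$.

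Put $f_\beta=F\circ\Phi_\beta$. If $\theta$ fits $y$ and $\beta$ is active at $\theta$, then
$$f_\beta(\theta)\in I:=[y_j-3,\,y_j+3].\tag{5}$$

*Stable fits.* For a suitable active branch we also have $\|\nabla f_\beta(\theta)\|<3\Lambda$. Apply Lemma A.2 to every branch, with radius $2\rho$ and $\lambda=3\Lambda$. Extending each resulting interval by 3 on both sides gives the required cover.

*Robust fits.* Let $Q$ be the cube around a robust fit of $y$. For some branch $\beta$, (5) holds on a fraction at least $2^{-S-1}$ of $Q$. On any line parallel to the $i$-th axis, the area formula and Lemma A.1 give
$$\int_{\{f_\beta\in I\}}|\partial_if_\beta|=\int_I\#\{f_\beta=t,\ \partial_if_\beta\ne0\}\,dt\le6N.$$
So the average of $\mathbf 1_{\{f_\beta\in I\}}\|\nabla f_\beta\|$ over $Q$ is at most $3PN/\varepsilon$. After enlarging $N$, some $\theta'\in Q$ therefore satisfies (5) and $\|\nabla f_\beta(\theta')\|<N/\varepsilon$. Conclude as before, with radius $2(\rho+\varepsilon\sqrt P)$ and $\lambda=N/\varepsilon$. ∎

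### A.3. Proof of Theorem 3.2

The vector $u=\bar y/\sinh R$ is uniform on the unit sphere. At least one of $|u_1|,|u_2|$ is at most $1/\sqrt2$, and on that range each coordinate has density at most $\sqrt D$. Since $D\le S$ and $\sinh R\ge e^R/3$, Theorem 3.1 gives
$$\Pr(y\in Y)\le N(1+\rho\Lambda)e^{-R}.\tag{6}$$

*Part 1.* Take $\rho=T\delta$.

*Part 2.* By (2) and the Cauchy–Schwarz inequality, at most $T$ consecutive steps starting at time $t$ have total length at most
$$\sqrt{4\eta T\,L(\theta_t)}.\tag{7}$$
Since $L(\theta_0)\le2R^2$, we may take $\rho=R\sqrt{8\eta T}$. Then $\rho\Lambda=4R\sqrt T$, whatever the value of $\eta$.

*Part 3.* Sum (7) over $t=0,T,2T,\dots$. The trajectory has length at most $10R\sqrt{\eta T}$, so it converges, and its limit has zero loss. By (6), it suffices to show that the limit is almost surely $\eta$-stable. Results of this type are due to Ahn et al. (2022) and Bolte et al. (2025). We give the argument because $\Phi$ need not be $C^2$ everywhere.

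Fix $y$, and let $g(\theta)=\theta-\eta\nabla L(\theta)$ on the open set where $\Phi$ is $C^2$. For each $\theta$, the determinant of $I-\eta\nabla^2L(\theta)$ vanishes for only finitely many $\eta$. By Fubini's theorem, for almost every $\eta$ the map $g$ is a local diffeomorphism almost everywhere. Preimages of null sets under $g$ are then null.

Let $\hat\theta$ be a zero of $L$ in this open set with $\eta\|\Phi'(\hat\theta)\|^2>2$. The matrix $g'(\hat\theta)$ is symmetric. For some $\gamma>0$ and some invariant subspace $V\ne0$, its eigenvalues are at most $-(1+5\gamma)$ on $V$ and lie in $[-1,1]$ on $V^\perp$. Take a ball about $\hat\theta$ on which $\|g'-g'(\hat\theta)\|\le\gamma$.

Suppose that two points of this ball differ by $(a,b)\in V\oplus V^\perp$ with $\|a\|\ge\|b\|$. Their images differ by $(a',b')$ with
$$\|a'\|\ge(1+3\gamma)\|a\|,\qquad\|b'\|\le(1+2\gamma)\|a\|.$$
The condition persists and $\|a\|$ grows geometrically. Hence the set of points whose orbits stay in the ball meets each translate of $V$ at most once, and is null.

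Countably many such balls cover all unstable zeros. Taking preimages under the iterates of $g$, we see that the initializations converging to one of these zeros form a null set. This holds for every $y$ and almost every $\eta$. By Fubini's theorem, for almost every $(\eta,\theta_0)$, convergence to an unstable zero has probability zero. ∎

### A.4. Proof of Corollary 3.3

Some input is fitted robustly with probability at least $1/2$, and its label is uniform on the leaves. So for this input, the set $Y$ of Theorem 3.1 with $\rho=T\delta$ contains half of the leaves. It lies in $N^D$ boxes of Euclidean diameter at most $\sqrt D\,N(1+T\delta/\varepsilon)$.

One box contains at least $m^h/(2N^D)$ leaves. For large $h$, two of them have their lowest common ancestor at height $k\ge h-\log_m(2N^D)$. Their hyperbolic distance is at least $2sk$. By (1),
$$2\sinh(sk)\le\sqrt D\,N(1+T\delta/\varepsilon).$$
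Since $k\ge h-O(1)$, the claim follows. ∎

### A.5. Proof of Proposition 3.4

Both layers send $\tau u$, with $\|u\|=1$, to the point at distance $r(\tau)$ in direction $u$. For the first, $r=\operatorname{arcsinh}(\tau e^\varrho/\varrho)$, and $r'$ is positive and tends to 1. For the second, $r=\operatorname{arcsinh}\tau$. In both cases $r'$ is bounded and $\ln r'$ is uniformly continuous.

Let $r(\tau_*)=R$ and $\mu=\min_{[0,\tau_*]}r'$. At the solution, the singular values of $\Phi'$ are $r'(\tau_*)$ and $\sinh R/\tau_*$. We choose the learning rates as follows.

- For the first layer, $\tau_*\sim R$ and $\mu=\Theta(1)$. Take $\eta=\tau_*^2/(2\sinh^2R)$.
- For the second, $\tau_*=\sinh R$ and $\mu=1/\cosh R$. Take $\eta=c/R$ with $c$ small.

From $\theta_0=0$, the iterates stay on the ray towards the target. With $\gamma_t=R-r(\tau_t)$, they satisfy $\tau_{t+1}=\tau_t+\eta\gamma_tr'(\tau_t)$. These steps have length $O(\eta R)$, which is small. The mean value theorem therefore gives $\gamma_{t+1}=(1-x_t)\gamma_t$ with $\frac12\eta r'(\tau_t)^2\le x_t\le\frac12$. It follows that
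$$L(\theta_t)-L(\theta_{t+1})\ge\tfrac38\eta\|\nabla L(\theta_t)\|^2,\qquad\|\nabla L(\theta_t)\|^2\ge2\mu^2L(\theta_t)>0.$$

On a small open ball about the solution, the eigenvalues of $\nabla^2L$ lie in $[\mu^2/2,\,3/(4\eta)]$. For learning rates near $\eta$, this ball is invariant, and both (2) and $\|\nabla L\|^2\ge\mu^2L$ hold on it. The orbit above enters the ball after finitely many steps, and satisfies both inequalities strictly until then.

By continuity, both inequalities hold for all time for nearby learning rates and all $\theta_0$ in a ball about $0$. By rotational symmetry, one such neighbourhood serves every target. The halving time is $O(1/(\eta\mu^2))$, which gives the two stated bounds. ∎

### A.6. Proof of Proposition 3.5

We may assume $\Phi(\theta)\ne\mathbf o$. Write $\bar\Phi(\theta)=\sinh r\cdot u$ with $\|u\|=1$. Scaling the $i$-th block moves the parameters at speed $\|\theta^{(i)}\|$. It moves $u$ with velocity $u_ie_i-u_i^2u$, whose squared norm is $u_i^2-u_i^4$. Since the hyperbolic metric is $dr^2+\sinh^2r\,\|du\|^2$,
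$$\sinh^2r\,(u_i^2-u_i^4)\le\|\theta^{(i)}\|^2\|\Phi'(\theta)\|^2.$$
Sum over $i$ and use $\sum_iu_i^4\le\max_iu_i^2$. The left side is then at least $\sinh^2r\,(1-\max_iu_i^2)$. By the hyperbolic sine rule, this equals $\sinh^2d(\Phi(\theta),\mathcal A)$. ∎

### A.7. Proof of Theorem 4.1

Write $\Phi=\Phi_R$. All constants in this subsection depend only on $D$ and the fixed function $\chi$.

**Lemma A.3.** *There are $c_0,C>0$ such that the following holds for every $\hat p\in\mathcal B$ and every $\theta=E(\hat p)+\nu$ with $\|\nu\|<c_0$. The map $\Phi$ is $C^3$ near $\theta$, and with $\ell=d(\Phi(\theta),y)$:*

1. *$d(\Phi(\theta),\hat p)\le C\|\nu\|$ and $\|\Phi'(\theta)\|\le C$;*
2. *$\ell/C\le\|\nabla L(\theta)\|\le C\ell$ and $\|\nabla^2L(\theta)\|\le C(1+\ell)$;*
3. *if $\nu$ is orthogonal to the range of $E'(\hat p)$, then $\|\Phi'(\theta)\nu\|\le C\|\nu\|^3$.*

*Proof.* Let $\hat p=(\hat r,\hat u)$. We work in the unit ball of the chart $(r-\hat r,\ 2^{\hat r}(u-\hat u))$. There the hyperbolic metric is a fixed smooth metric, independent of $\hat p$ and $R$. The Gauss–Newton step commutes with this affine change of coordinates.

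*The code.* Levels $k\ge\hat r+1$ vanish on the chart. For the other levels, the derivatives of $\omega_j^{2^k}$ of orders 1 to 4 are $O(2^{k-\hat r})$. Only boundedly many of the factors $\chi(r-k)$ are nonconstant. So the derivatives of $E$ of orders 1 to 4 are uniformly bounded.

The columns of $E'$ are orthogonal, because $r$ changes amplitudes while each $u_j$ changes only its own phases. In the original coordinates,
$$\|\partial_rE\|\ge1,\qquad\|\partial_{u_j}E\|^2=\frac4{(1+u_j^2)^2}\sum_k\chi(r-k)^24^k=\Theta(4^r).$$
In the chart, the singular values of $E'$ are therefore bounded below. Hence $E'^+$ and its first three derivatives are bounded.

*The first decoder.* Fix $j$, let $\hat\omega$ be the value of $\omega_j$ at $\hat p$, and put $m=\lfloor\hat r\rfloor-4$. For $c_0\le1$, the factor $\chi(r-k-2)$ in (4) is $0$ when $k\ge m+4$ and is $1$ when $k\le m$.

At $\theta=E(\hat p)$ and for $k\le m+3$, we have $z_k=\hat\omega^{2^k}$. By downward induction, the argument of $\operatorname{unit}$ is then $\hat\omega^{2^k}$ times a number in $[1,2]$. So for small $c_0$, the four steps $k=m+3,\dots,m$ have uniformly bounded derivatives up to order three. They give
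$$\zeta_m=\hat\omega^{2^m}e^{i\alpha(\theta)},$$
where $\alpha(E(\hat p))=0$ and $\alpha$ has bounded derivatives up to order three.

We claim that $\zeta_k=w_k:=\hat\omega^{2^k}e^{i2^{k-m}\alpha}$ for all $k\le m$. If $\zeta_{k+1}=w_{k+1}=w_k^2$, then
$$z_k+\zeta_{k+1}z_k^*=2w_k\operatorname{Re}(w_k^*z_k).$$
Here $\operatorname{Re}(w_k^*z_k)\ge1-\|\nu\|-|\alpha|>1/2$ for small $c_0$, so $\zeta_k=w_k$. This proves the claim, and the decoded coordinate is
$$u=\tan\big(\arctan\hat u+2^{-m-1}\alpha\big).$$
Since $2^{\hat r-m}\le32$, the map $\Psi_0$ has bounded derivatives up to order three in the chart, and $\Psi_0(E(\hat p))=\hat p$. After shrinking $c_0$, the same holds for $\Psi_1$ and $\Psi_2$. This proves part 1.

*The loss.* The identity $\Phi(E(p))=p$ holds on $\mathcal B$, so $\Phi'(E(\hat p))E'(\hat p)=I$. Thus $\Phi'^\top$ is bounded below at $E(\hat p)$. Since $\Phi''$ is bounded, this remains true on the whole ball after shrinking $c_0$. The function $\frac12d(\cdot,y)^2$ has gradient of norm $\ell$ and Hessian of norm at most $\ell\coth\ell\le1+\ell$. The chain rule gives part 2.

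*Normal directions.* If $E'(\hat p)^+\nu=0$, Taylor's formula gives
$$G\big(p,E(\hat p)+\nu\big)-\hat p=O\big(\|p-\hat p\|^2+\|p-\hat p\|\,\|\nu\|\big).$$
Consequently $\Psi_l(E(\hat p)+\nu)-\hat p=O(\|\nu\|^{l+1})$ for $l=0,1,2$. For a unit normal vector $n$, the curve $\tau\mapsto\Psi_2(E(\hat p)+\tau n)$ therefore has vanishing first and second derivatives at $0$. Its third derivative is bounded, so its velocity is $O(\tau^2)$. This proves part 3. ∎

*Proof of the theorem.* Let $\sigma=c_1/R$, with $c_1$ small in terms of $c_0$ and $C$. Choose $c$ so that $\|\theta_0-E(\mathbf o)\|\le\sigma/2$ and $\eta\le\sigma^2/(16R^2)$. Let $p_t\in\mathcal B$ minimize $\|\theta_t-E(p)\|$, and put
$$\nu_t=\theta_t-E(p_t),\qquad\ell_t=d(\Phi(\theta_t),y),\qquad\Delta_t=\theta_{t+1}-\theta_t.$$
Then $\|\nu_0\|\le\sigma/2$ and $\ell_0\le R+1\le2R$. We prove by induction that $\|\nu_t\|\le\sigma$ and
$$L(\theta_{t+1})\le L(\theta_t)-\tfrac\eta2\|\nabla L(\theta_t)\|^2\le(1-\eta/C^2)L(\theta_t).\tag{8}$$

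Assume the bound on $\nu$ up to time $t$, and (8) before time $t$. Then $\ell_t\le2R$, so $\|\Delta_t\|\le2C\eta R$. The step therefore stays within the ball of Lemma A.3 about $E(p_t)$. Along it, $\|\nabla^2L\|=O(R)$, which is at most $1/\eta$. This gives (8) at time $t$.

Moreover, $d(\mathbf o,p_t)\le R+2R+1<5R$. So $p_t$ is interior to $\mathcal B$, and $\nu_t$ is orthogonal to the range of $E'(p_t)$. By part 3 of the lemma,
$$\|\nu_{t+1}\|^2\le\|\nu_t+\Delta_t\|^2\le\|\nu_t\|^2+2C\eta\ell_t\sigma^3+\|\Delta_t\|^2.$$
From (8) we have
$$\sum_{s\le t}\eta\ell_s\le4C^2R,\qquad\sum_{s\le t}\|\Delta_s\|^2\le2\eta L(\theta_0)\le4\eta R^2.$$
Summing the previous inequality over time gives
$$\|\nu_{t+1}\|^2\le\tfrac14\sigma^2+8C^3c_1\sigma^2+\tfrac14\sigma^2\le\sigma^2,$$
which closes the induction.

By (8), the halving time is $O(1/\eta)$. The iterates and their limit lie within $\sigma$ of $E(\mathcal B)$, where $\Phi$ is $C^3$. Stability follows from $\eta C^2\le2$. Finally, since $P=O(R)$, a perturbation of at most $c/\sqrt R$ in each coordinate has norm $O(c)$. By part 1 of the lemma, it moves the output by at most $1/2$ when $c$ is small. This proves robustness. ∎
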